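\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pobs}{P^{\mathrm{obs}}}
\newcommand{\Eobs}{E_{\mathrm{obs}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{A Short Proof of Observable Duality\\ in Linear Quantile Panel Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the sharp observable duality theorem of
Khan and Tamer, which describes the identified set of a fixed-$T$ linear
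quantile panel model by moment inequalities in the observed variables.  The
original proof combines Sion's minimax theorem with the measurable maximum
theorem.  We use neither, and cite no separation or duality theorem in their
place.  Once agreement with the observed distribution is treated as one more
family of moment conditions, it is enough to satisfy each weighted sum of
conditions at a single point.  A one-line recursion and weak compactness turn
these points into a distribution that rationalizes the data.  The same argument
shows that compact support can be dropped and that the regressors may be
predetermined.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Moment inequalities are a convenient way to describe a partially identified
panel model, since they can be checked without reference to the individual
effects.  Their validity is usually easy to establish.  Sharpness is harder,
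because one must produce a distribution of the latent variables for every
parameter value that passes the inequalities.  This paper asks how little is
needed to produce that distribution in the linear quantile model.

Suppose that
\[
  Y_t=X_t'\beta+A+U_t,\qquad t=1,\ldots,T,
\]
where $T$ is fixed and zero is a $\tau$-quantile of each $U_t$ given the
regressor path $X$ and the individual effect $A$.  \citet{KT} characterize the
identified set for $\beta$ as follows.  Weight the quantile restrictions by
nonnegative continuous functions of $(X,A)$, add them, maximize the sum over the
value of $A$, and average over the data.  Under compact support, a slope is in
the identified set exactly when all such averages are nonnegative.  This is
their Theorem~5.2.  It underlies their dual-sieve procedure, their long-panel
characterization, and their dual for the factor-loading model.

To our knowledge, the only earlier proof is the one in their Appendix~A.  It
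sets up a game between normalized weights and joint laws having the observed
marginal, shows that the value is attained, and reverses the order of play by
the theorem of \citet{Sion}.  It then uses the measurable maximum theorem to
construct a best response.  Related dual descriptions of latent-variable models
are given by \citet{EGH}, \citet{Schennach}, and \citet{Li}.  \citet{BLM} treat
a broad class of models, including this one, by separation in the space of
observable distributions.

Our starting point is to stop holding the marginal fixed.  A joint law has the
observed marginal when it gives mean zero to every continuous $h(Y,X)$ that has
mean zero in the data.  We put these conditions on the same list as the quantile
restrictions.  The observable inequalities then imply that every weighted sum of
conditions on the list is nonnegative at some point $(y,x,a)$.  With the
marginal fixed, a response to given weights must assign an effect measurably to
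every observation.  With the marginal on the list, one point is a response.

The paper has two results.  First, we prove the theorem of Khan and Tamer in
full by assembling a population from such points, one at a time.  Second, we use
the same argument to remove the compact-support assumption, an extension that
they leave open, and to allow conditioning sets that vary by period.

The devices we use are classical.  Testing a marginal against continuous
functions is standard in coupling problems \citep{Strassen,Edwards}, and the
recursion is a case of the approachability argument of \citet{Blackwell}.
Remark~\ref{rem:credit} gives further attributions.  The contribution is the
short route they provide to this theorem.  We do not consider computation or
inference.

Section~\ref{sec:model} sets out the model.  Section~\ref{sec:duality} states
and proves the duality theorem.  Section~\ref{sec:extension} presents the
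extension, whose proof is in Appendix~\ref{app:extension}, and
Section~\ref{sec:conclusion} concludes.

\section{The model and its identified set}
\label{sec:model}

Let $W=(Y,X)$ have law $\Pobs$, where $Y\in\R^T$ and $X=(X_1,\ldots,X_T)$ with
$X_t\in\R^k$.  Fix $\tau\in(0,1)$ and a parameter space
$\mathcal B\subseteq\R^k$.  The sharp identified set $\Theta_I$ consists of the
$b\in\mathcal B$ for which some law of $(Y,X,A,U)$, with $A$ real valued and
$W\sim\Pobs$, satisfies
\begin{equation}
  Y_t=X_t'b+A+U_t,\qquad
  P(U_t<0\mid X,A)\leq\tau\leq P(U_t\leq0\mid X,A)
  \label{eq:model}
\end{equation}
almost surely for every $t$.

Fix $b\in\mathcal B$.  For $w=(y,x)$ and $a\in\R$, put
\[
  g_t^-(w,a)=\one(y_t-x_t'b\leq a)-\tau,
  \qquad
  g_t^+(w,a)=\tau-\one(y_t-x_t'b<a).
\]

\begin{definition}[Feasible coupling]
A law $\pi$ of $(W,A)$ is a feasible coupling if its $W$-marginal is $\Pobs$
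and, for both signs and every $t$,
\begin{equation}
  E_\pi[g_t^\pm(W,A)\mid X,A]\geq0\qquad\text{almost surely}.
  \label{eq:feasible}
\end{equation}
\end{definition}

Substituting $U_t=Y_t-X_t'b-A$ turns \eqref{eq:model} into
\eqref{eq:feasible}.  Conversely, the same formula defines $U_t$ under any
feasible coupling.  Thus $b\in\Theta_I$ if and only if a feasible coupling
exists, which is the coupling characterization of \citet[Theorem~4.2]{KT}.

\section{Observable duality}
\label{sec:duality}

\subsection{The observable inequalities}
\label{subsec:statement}

In this section the support $\cW$ of $\Pobs$ is compact.  Its projection $\cX$
is the support of $X$.  Let $K_b=[\underline r_b,\overline r_b]$ be the smallest
interval containing $y_t-x_t'b$ for all $(y,x)\in\cW$ and all $t$.  Write
$C_+(\cX\times K_b)$ for the nonnegative continuous functions on
$\cX\times K_b$.  A \emph{multiplier} is an array
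$\lambda=(\lambda_t^-,\lambda_t^+)_{t\leq T}$ of such functions.  Its score and
dual functional are
\begin{align*}
  S_b(w,a;\lambda)
  &=\sum_{t=1}^T\bigl[\lambda_t^-(x,a)\,g_t^-(w,a)
                     +\lambda_t^+(x,a)\,g_t^+(w,a)\bigr],\\
  \Psi_b(\lambda)
  &=\Eobs\Bigl[\max_{a\in K_b}S_b(W,a;\lambda)\Bigr].
\end{align*}

Each $g_t^\pm$ is the indicator of a closed set minus a constant.  The score is
therefore bounded and upper semicontinuous on $\cW\times K_b$, and the maximum
over $a$ is attained.  The maximum is Borel in $w$, because
$\{w:\max_aS_b\geq s\}$ is the projection of the compact set $\{S_b\geq s\}$.

\begin{theorem}[Khan and Tamer's observable duality]
\label{thm:main}
If $\cW$ is compact, then
\[
  b\in\Theta_I
  \quad\Longleftrightarrow\quad
  \Psi_b(\lambda)\geq0\ \text{ for all }\lambda\in C_+(\cX\times K_b)^{2T}.
\]
In particular, every $b\in\mathcal B\setminus\Theta_I$ has a continuous
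nonnegative multiplier with $\Psi_b(\lambda)<0$.
\end{theorem}

The proof draws on two textbook facts about a compact metric space $Z$
\citep[see][Chapter~15]{AB}.  For the density statement, see
\citet[Theorem~3.14]{Rudin}.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item The set of Borel probability laws on $Z$ is weakly compact, and
      $\pi\mapsto\int f\,d\pi$ is upper semicontinuous whenever $f$ is bounded
      and upper semicontinuous.
\item A Borel probability law $\pi$ on $Z$ is determined by the integrals of
      continuous functions, and these functions are dense in $L^1(\pi)$.
\end{enumerate}

\subsection{From single points to a distribution}

\begin{lemma}[One law for all inequalities]
\label{lem:points}
Let $\cF$ be a convex cone of bounded upper semicontinuous functions on a
compact metric space $Z$, with $0\in\cF$.  If every member of $\cF$ is
nonnegative at some point, then there is a Borel probability law $\pi$ on $Z$
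such that $\int f\,d\pi\geq0$ for all $f\in\cF$.
\end{lemma}

In words, the construction keeps a running deficit for each inequality and uses
the deficits as weights when choosing the next point.  After $n$ points the
deficits are of order at most $\sqrt n$, so they vanish on average.

\begin{proof}
Take $f_1,\ldots,f_m\in\cF$.  Write $F=(f_1,\ldots,f_m)'$ and
$M=\sup_Z\|F\|$, with the Euclidean norm.  Start from $c_0=0\in\R^m$.  Given
$c_{n-1}\geq0$, the function $c_{n-1}'F$ belongs to $\cF$, so there is a point
$z_n$ with $c_{n-1}'F(z_n)\geq0$.  Set
\begin{equation}
  c_n=\max\{c_{n-1}-F(z_n),\,0\},
  \label{eq:recursion}
\end{equation}
coordinate by coordinate.  Then
\[
  \|c_n\|^2\leq\|c_{n-1}-F(z_n)\|^2\leq\|c_{n-1}\|^2+M^2,
\]
so $\|c_n\|\leq M\sqrt n$.  Summing the inequalities $F(z_j)\geq c_{j-1}-c_j$
gives
\begin{equation}
  \frac1n\sum_{j=1}^nf_i(z_j)\geq-\frac{\|c_n\|}{n}\geq-\frac{M}{\sqrt n},
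  \qquad i=1,\ldots,m.
  \label{eq:average}
\end{equation}

Now consider the sets $\{\pi:\int f\,d\pi\geq-\epsilon\}$, for $f\in\cF$ and
$\epsilon>0$.  By \eqref{eq:average}, any finitely many of them contain a common
empirical distribution.  By (F1), they are closed subsets of a compact space.
Hence some $\pi$ lies in all of them.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{Necessity.}
Let $\pi$ be a feasible coupling.  Almost surely, $g_1^-=-\tau$ on
$\{A<\underline r_b\}$ and $g_1^+=\tau-1$ on $\{A>\overline r_b\}$.  Both values
are negative, so \eqref{eq:feasible} makes both events null.  Thus $A\in K_b$
almost surely, and iterated expectations give
$0\leq E_\pi[S_b(W,A;\lambda)]\leq\Psi_b(\lambda)$.

\textit{Sufficiency.}
Suppose that $\Psi_b(\lambda)\geq0$ for every multiplier.

\textit{Step 1: construct a law.}
Let $\cF$ consist of the functions
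\[
  f(w,a)=S_b(w,a;\lambda)+h(w)
\]
on $Z=\cW\times K_b$, where $\lambda$ is a multiplier and $h$ is continuous with
$\Eobs[h(W)]=0$.  This is a convex cone of bounded upper semicontinuous
functions containing zero.  No member is negative everywhere, because
\[
  \Eobs\Bigl[\max_{a\in K_b}f(W,a)\Bigr]=\Psi_b(\lambda)\geq0.
\]
Lemma~\ref{lem:points} gives a law $\pi$ of $(W,A)$ with $E_\pi[f]\geq0$ for all
$f\in\cF$.

\textit{Step 2: check the marginal.}
Taking $\lambda=0$ and using both $h$ and $-h$ shows that $E_\pi[h(W)]=0$ for
every continuous $h$ with $\Eobs[h(W)]=0$.  By (F2), the $W$-marginal of $\pi$
is $\Pobs$.

\textit{Step 3: check the quantile restrictions.}
Let $g$ be one of the $g_t^\pm$, and put $\mu(X,A)=E_\pi[g\mid X,A]$, which is
bounded.  Taking $h=0$ and a multiplier with one nonzero component gives
$E_\pi[\phi\mu]\geq0$ for every $\phi\in C_+(\cX\times K_b)$.  By (F2), after
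taking positive parts, such $\phi$ approximate $\one(\mu<0)$ in $L^1$.  Hence
$E_\pi[\mu\one(\mu<0)]\geq0$, so $\mu\geq0$ almost surely.  Thus $\pi$ is a
feasible coupling and $b\in\Theta_I$.

The last assertion of the theorem is the contrapositive of sufficiency.
\end{proof}

\begin{remark}[Comparison with the original proof]
The proof of \citet{KT} also uses weak compactness, upper semicontinuity of the
score, and continuous test functions.  In addition it needs a normalized game
and attainment of its value, Sion's theorem, and a measurable selection of
maximizers.  Here the term $h(w)$ removes the need for a selection, and the
recursion \eqref{eq:recursion} does the work of the game and the minimax
theorem.
\end{remark}

\begin{remark}[Origins of the lemma]
\label{rem:credit}
Neither the statement of Lemma~\ref{lem:points} nor the recursion is new.  The
statement is a theorem of the alternative of the kind found in \citet{Fan} and
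\citet{FGH}, and the reduction to finitely many inequalities is the usual one.
The squared-norm estimate is that of \citet{Blackwell}, familiar also from the
perceptron \citep{Novikoff} and regret matching \citep{HM}.  The truncated
update appears as a virtual queue in \citet{Neely} and as regret matching$^+$ in
\citet{Tammelin}.  \citet{Welling} uses a similar greedy rule to generate points
with prescribed moments.
\end{remark}

\section{Unbounded support and other conditioning sets}
\label{sec:extension}

\citet[Section~5.2]{KT} remark that unbounded support would call for further
tightness or coercivity assumptions.  This section shows that none are needed.
It also lets the quantile index and the conditioning set differ across
restrictions.

Let $\Pobs$ be arbitrary.  For $\ell=1,\ldots,L$, let $r_\ell$ be a continuous
real function of $w$, let $q_\ell\in(0,1)$, and let $V_\ell$ be a subvector of
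$X$.  With $R_\ell=r_\ell(W)$, the restrictions are
\begin{equation}
  P(R_\ell<A\mid V_\ell,A)\leq q_\ell\leq P(R_\ell\leq A\mid V_\ell,A),
  \qquad \ell=1,\ldots,L,
  \label{eq:general}
\end{equation}
and the score is
\begin{equation}
\begin{aligned}
  S(w,a;\lambda)=\sum_{\ell=1}^L\Bigl[
   &\lambda_\ell^-(v_\ell,a)\{\one(r_\ell(w)\leq a)-q_\ell\}\\[-2mm]
   &+\lambda_\ell^+(v_\ell,a)\{q_\ell-\one(r_\ell(w)<a)\}\Bigr].
\end{aligned}
  \label{eq:generalscore}
\end{equation}
Each $\lambda_\ell^\pm$ is now defined on the whole Euclidean space of
$(v_\ell,a)$.

\begin{theorem}[Duality without support conditions]
\label{thm:general}
There is a law of $(W,A)$, with $W\sim\Pobs$ and $A$ real valued, that satisfies
\eqref{eq:general} almost surely if and only if
\begin{equation}
  \Eobs\Bigl[\sup_{a\in\R}S(W,a;\lambda)\Bigr]\geq0
  \label{eq:generaldual}
\end{equation}
for every array $\lambda$ of bounded nonnegative continuous functions.
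\end{theorem}

The proof is in Appendix~\ref{app:extension}.  It maps every variable into
$[-1,1]$ by an increasing transformation and repeats the three steps above.  The
quantile restrictions themselves keep the effect away from the endpoints.  This
change of scale is borrowed from \citet[Section~6.4]{KT}, who use it for a
histogram approximation with discrete regressors.

\begin{remark}[Models covered]
Taking $R_t=Y_t-X_t'b$, $q_t=\tau$, and $V_t=X$ gives the model of
Section~\ref{sec:model} with unrestricted support, including Gaussian designs.
Taking $V_t=(X_1,\ldots,X_t)$ instead gives a sharp dual for predetermined
regressors, for which \citet[Remark~3.4]{KT} give outer bounds.  Their
factor-loading model, with loading $\rho>0$, has $V_\ell=X$ and $2T$ residuals:
$Y_t-X_t'b_0$ at index $1/2$ and $(Y_t-X_t'b_1)/\rho$ at index $\tau$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

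This paper proves sharp observable duality for the linear quantile panel model
by listing the observed marginal among the moment conditions.  The observable
inequalities supply one point for each weighted sum of conditions, and a deficit
recursion and weak compactness combine these points into a feasible coupling.
After a change of scale, the same proof covers unbounded data and predetermined
regressors.

\appendix
\section{Proof of duality without support conditions}
\label{app:extension}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The supremum in \eqref{eq:generaldual} is bounded.  It is Borel because it is
the limit of the maxima over $a\in[-n,n]$, which have closed upper level sets as
in Section~\ref{subsec:statement}.  Under any law satisfying \eqref{eq:general},
iterated expectations give $E[S(W,A;\lambda)]\geq0$, which proves necessity.
For sufficiency, assume \eqref{eq:generaldual}.

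\textit{Step 1: move to a cube.}
Apply $\tanh$ to each coordinate to form
\[
  \xi=(\tanh W,\tanh R_1,\ldots,\tanh R_L)\in D=[-1,1]^{\dim W+L}.
\]
For $(\tilde w,\tilde r,\tilde a)\in D\times[-1,1]$, define $\tilde S$ by
\eqref{eq:generalscore} with $(\tilde v_\ell,\tilde r_\ell,\tilde a)$ in place
of $(v_\ell,r_\ell(w),a)$, where $\tilde v_\ell$ is the corresponding subvector
of $\tilde w$.  Its multipliers $\tilde\lambda$ are nonnegative continuous
functions on the relevant closed cubes.  Given $\tilde\lambda$, the functions
$\lambda_\ell^\pm(v,a)=\tilde\lambda_\ell^\pm(\tanh v,\tanh a)$ are bounded,
nonnegative, and continuous.  Since $\tanh$ is strictly increasing,
$\tilde S(\xi,\tanh a;\tilde\lambda)=S(W,a;\lambda)$ for every real $a$.
Therefore
\[
  \Eobs\Bigl[\max_{\tilde a\in[-1,1]}\tilde S(\xi,\tilde a;\tilde\lambda)\Bigr]
  \geq\Eobs\Bigl[\sup_{a\in\R}S(W,a;\lambda)\Bigr]\geq0.
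\]

\textit{Step 2: construct the coupling on the cube.}
By the last display, Lemma~\ref{lem:points} applies to the cone of functions
$\tilde S+h$, where $h$ is continuous on $D$ and $\Eobs[h(\xi)]=0$.  Let
$(\tilde W,\tilde R,\tilde A)$ have the resulting law.  Taking $\tilde\lambda=0$
shows that $(\tilde W,\tilde R)$ has the law of $\xi$.  Taking $h=0$ and arguing
as in Step~3 of the proof of Theorem~\ref{thm:main}, with
$(\tilde V_\ell,\tilde A)$ as the conditioning variables, gives
\begin{equation}
  P(\tilde R_\ell<\tilde A\mid\tilde V_\ell,\tilde A)\leq q_\ell
  \leq P(\tilde R_\ell\leq\tilde A\mid\tilde V_\ell,\tilde A),
  \qquad\ell=1,\ldots,L.
  \label{eq:cube}
\end{equation}

\textit{Step 3: return to the original scale.}
Since $|\tilde R_1|<1$ almost surely, \eqref{eq:cube} implies
\[
  q_1P(\tilde A=-1)\leq P(\tilde R_1\leq-1)=0,
  \qquad
  (1-q_1)P(\tilde A=1)\leq P(\tilde R_1\geq1)=0.
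\]
We may thus set $A=\tanh^{-1}\tilde A$ and $W=\tanh^{-1}\tilde W$.  Because
$(\tilde W,\tilde R)$ has the law of $\xi$, we have $W\sim\Pobs$ and
$\tilde R_\ell=\tanh r_\ell(W)$ almost surely.  The transformation preserves
weak inequalities, strict inequalities, and the conditioning information, so
\eqref{eq:cube} becomes \eqref{eq:general}.
\end{proof}

\end{document}
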